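# CROSS-VALIDATED VARIABLE KERNEL ESTIMATION OF HEAVY-TAILED DENSITIES

Claude

*Autonomous unpublished manuscript*

Likelihood cross-validation of the ordinary kernel estimator can fail when the density has heavy tails. In 1981 Schuster and Gregory proposed, on the evidence of simulations, to cross-validate instead the variable kernel estimator, which gives each observation a width $\alpha$ times the distance to its $k$th nearest neighbor. We analyze this proposal in $\mathbb R^d$, with $\alpha$ unrestricted and $n^\varepsilon\le k\le n/2$. For bounded densities that are bounded below on some ball, have a moment of some positive order, and satisfy a condition excluding isolated clusters, we prove strong $L_1$ consistency with Student kernels and, under a mild tail condition, with the normal kernel. For densities of exact order $(1+|x|)^{-d-\gamma}$, $\gamma>0$, we prove efficiency. With a Student kernel, the Kullback–Leibler loss is at most $1+o(1)$ times the best available for the sample in hand, plus $(\log n)^C/n$. If the density also has relative Hölder smoothness $\beta\le2$, the Hellinger error has the minimax order up to logarithms, for Student kernels with more than four degrees of freedom and, when $d\ge2$, for the normal kernel. When $\beta=2$, no fixed width attains this order.

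**1. The tail problem.** Habbema, Hermans and van den Broek (1974) and Duin (1976) proposed to choose the width of a kernel estimator by maximizing a leave-one-out likelihood. Chow, Geman and Wu (1983) gave the first consistency proof, for bounded densities and kernels of compact support, with no restriction on the width. They named efficiency among the properties still to be established. They also stressed that a single outlying observation can force a large width on the whole sample.

This difficulty was found by Schuster and Gregory (1981). Broniatowski, Deheuvels and Devroye (1989) showed, under conditions on the kernel and the density, that strong consistency is equivalent to strong stability of the sample extremes. Several repairs are known. One may confine the criterion to a set where the density is bounded below (Marron, 1985), thicken the tails of the kernel (Hall, 1987), or change the criterion (Stone, 1984; Devroye and Lugosi, 1996). All of these retain a single width, and no single width suits both the center and the tails of a heavy-tailed density. For the Cauchy density and a normal kernel, even the best width leaves a squared Hellinger error of order at least $n^{-4/9}$, far from the usual $n^{-4/5}$.

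Schuster and Gregory suggested a repair that addresses both defects: keep the likelihood criterion, and apply it to the variable kernel estimator of Breiman, Meisel and Purcell (1977). Chow, Geman and Wu record that this worked well on simulated Cauchy data. We know of no proof that the procedure is consistent. Here we give conditions, satisfied by the Cauchy density, under which it is both consistent and efficient.

**2. Cross-validation of variable kernels.** Let $x_1,x_2,\dots$ be a random sample from a law $P$ with density $f$ on $\mathbb R^d$. Let $K$ be a density and $K_h(x)=h^{-d}K(x/h)$. For a finite set $S$ and $y\in S$, let $D(y,S)$ be the distance from $y$ to the $k$th nearest of the other points of $S$. With $\theta=(k,\alpha)$, put
$$G_S(x)=\sum_{y\in S}K_{\alpha D(y,S)}(x-y).$$
For $S=\{x_1,\dots,x_n\}$ the estimator, its deleted versions and the cross-validated likelihood are
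$$f_{\theta,n}=\frac{G_S}{n},\qquad f^i_{\theta,n-1}=\frac{G_{S\setminus x_i}}{n-1},\qquad L_\theta=\prod_{i=1}^n f^i_{\theta,n-1}(x_i).$$
The neighbor distances are recomputed after each deletion.

Devroye (1985) proved weak $L_1$ consistency of this estimator for suitable nonrandom parameters. The closest results on data-driven variable widths concern other procedures. Hall (1992) proved optimality of squared-error cross-validation, weighted to a compact set, for Abramson's square root law. Berlinet, Biau and Rouvière (2005) tuned parametric width functions by data splitting and minimum distance. Devroye and Lugosi (2000) showed that arbitrary location-dependent widths cannot be tuned optimally. The general theorem on likelihood cross-validation of van der Laan, Dudoit and Keleş (2004) excludes leave-one-out and requires estimators bounded away from zero.

**3. Some heuristics in favor of variable widths.** It is customary to take $k=o(n)$. Consider instead $k=n/2$ with $\alpha$ small. The $k$th neighbor of $y$ is then at a distance comparable to $1+|y|$, so the estimator smooths on a logarithmic scale in the tails. The cost of deleting the largest observation now depends on the *ratio* of the two largest observations, where for a fixed width it depends on their difference. For Cauchy data the difference has order $n$, while the ratio is bounded in probability. So the family should contain a good estimator with a large $L_\theta$.

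The harder matter is to show that no poor estimator has a large $L_\theta$ by chance. General stability bounds for deleted estimates, such as those of Devroye and Wagner (1979), allow fluctuations of order $\sqrt n$ in $\log L_\theta$. On the line we must resolve differences of order $n^{1/5}$. The improvement comes from conservation of mass. A new observation adds one kernel and changes the widths of about $k$ others, but it adds exactly one unit of mass to $G_S$. If the estimator is close to $f$, the first-order effect on the likelihood of the other observations therefore does not depend on where the new one falls. We will show that, for a regularized log likelihood, the remaining fluctuation is small compared with $n$ times the loss. Nothing in this section is used in the proofs.

**4. Consistency and efficiency results.** Fix $0<\varepsilon<1$ and $0<\pi<1$. Write $\langle x\rangle=1+|x|$, $B(x,r)$ for a closed ball, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We define:

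1. $\Theta_n=\{(k,\alpha): n^\varepsilon\le k\le n/2,\ \alpha>0\}$;

2. $\Lambda_n=\{\theta\in\Theta_n: L_\theta\ge\pi\sup_{\Theta_n}L\}$, the cross-validated parameters;

3. $H_\theta=H(f,f_{\theta,n})$ and $I_\theta=\int f\log(f/f_{\theta,n})$, the Hellinger and Kullback–Leibler losses;

4. $J_\theta=\sum_i\log f(x_i)-\log L_\theta$;

5. $\tau_n$, the ratio of the largest to the second largest of $\langle x_1\rangle,\dots,\langle x_n\rangle$.

The following assumptions are in force throughout, for some $\delta>0$.

A1. (i) $f$ is bounded, is bounded away from zero on some ball, and $\int|x|^\delta f<\infty$. (ii) There is $c>0$ such that
$$P(B(x,tr))\ge\{1+c(t^d-1)\}\,P(B(x,r))$$
whenever $t\ge1$ and $P(B(x,tr))\le3/4$.

A2. $K(x)=\kappa(|x|)$, where $\kappa$ is positive, continuous and nonincreasing on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Also $\int|x|^\delta K<\infty$, and $\rho(t)=1+\log\{\kappa(0)/\kappa(t)\}$ satisfies $t\rho'(t)\le C\rho(t)$.

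A2 admits the normal kernel, the kernel proportional to $e^{-|x|}$, and the *Student kernels*, proportional to $(1+|x|^2/\nu)^{-(d+\nu)/2}$ with $\nu>0$. Since $0<K_h(x)\le C|x|^{-d}$, the set $\Lambda_n$ is almost surely nonempty whenever $\Theta_n$ is.

(a) *Consistency.* The first theorem says that a large cross-validated likelihood certifies a small loss.

THEOREM 1. *Under* A1 *and* A2 *there is a constant $C$ such that, almost surely for all large $n$,*
$$nH_\theta^2\le CJ_\theta+(\log n)^C\qquad\text{for every }\theta\in\Theta_n .$$

THEOREM 2. *Assume* A1 *and* A2. *If $K$ is a Student kernel, or if $\log\tau_n=o(\log n)$ a.s., then*
$$\sup_{\theta\in\Lambda_n}\int|f_{\theta,n}-f|\to0\quad\text{a.s.}$$

(b) *Efficiency.* We use two further conditions.

A3. For some $\gamma>0$, $\;c\langle x\rangle^{-d-\gamma}\le f(x)\le C\langle x\rangle^{-d-\gamma}$.

A4. For some $0<\beta\le2$ and all $|y-x|\le\langle x\rangle/2$,
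$$|f(y)-f(x)-1_{\{\beta>1\}}\nabla f(x)\cdot(y-x)|\le Cf(x)(|y-x|/\langle x\rangle)^\beta .$$
If $\beta>1$, then $f$ is $C^1$ and $|\nabla f(x)|\le Cf(x)/\langle x\rangle$.

THEOREM 3. *Let $K$ be a Student kernel. Almost surely for all large $n$,*

(i) *under* A1, $\displaystyle\ \sup_{\Lambda_n}H_\theta^2\le(\log n)^C\Big(\inf_{\Theta_n}H_\theta^2+\frac1n\Big)$;

(ii) *under* A3, $\displaystyle\ \sup_{\Lambda_n}I_\theta\le(1+o(1))\inf_{\Theta_n}I_\theta+\frac{(\log n)^C}{n}$.

THEOREM 4. *Assume* A2, A3 *and $\int|x|^4K<\infty$. Almost surely for all large $n$,*

(i) *if* A4 *holds and $\rho(t)\le C(1+t^p)$ with $p\ge d$, then*
$$\sup_{\Lambda_n}H_\theta^2\le(\log n)^C\,n^{-2\beta/(2\beta+p)};$$

(ii) *the fixed-width estimators satisfy*
$$\inf_{h>0}H^2\Big(f,\frac1n\sum_iK_h(\cdot-x_i)\Big)\ge c\,n^{-4/(4+d+4d/\gamma)} .$$

REMARKS.

1. A1(ii) holds if $f$ lies between two positive multiples of a bounded nonincreasing function of $|\Sigma^{-1/2}(x-x_0)|$, with $\Sigma$ positive definite. On the line, any bounded unimodal function may be used instead. This is proved at the end of Section 5. Thus A3 implies A1. The normal, exponential, lognormal and Pareto densities also satisfy A1. Theorems 1–3 require no smoothness.

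2. By the Borel–Cantelli lemma, the condition on $\tau_n$ holds if $\log P(|x_1|>t)/\log t$ has a limit in $[-\infty,0)$.

3. One may take $p=d$ for Student kernels with $\nu>4$, for $e^{-|x|}$, and for the normal kernel when $d\ge2$. The exponent $2\beta/(2\beta+d)$ is minimax even for densities on a cube (Birgé, 1986), and the procedure uses neither $\beta$ nor $\gamma$. For the Cauchy density the exponent is $4/5$ with the first two kernels and at least $2/3$ with the normal kernel, against at most $4/9$ for any fixed width. Part (ii) of Theorem 4 is included for this comparison. Such tail effects are familiar from Hall (1987).

4. The range of $k$ does not limit the amount of smoothing: for each $k$, the free parameter $\alpha$ carries the estimator from spikes to a flat function. Our proofs do not cover bounded $k$, kernels of compact support, or general densities with separated clusters. The powers of $\log n$ depend on $f$ and $K$.

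5. Statements about suprema over $\Lambda_n$ are understood in the completed probability space.

**5. Proofs.** Write $\ell=\log n$ and take $\delta\le1$. The positive constants $c,C$ do not depend on $n$ or $\theta$ and may change from line to line.

*Extreme parameters.* By A1(i) there is a set $R=\{x:|x|\le n^{C},\ f(x)\ge n^{-C'}\}$ with $P(R^c)\le n^{-3}$. Almost surely for large $n$,
$$x_i\in R,\qquad n^{-C}\le|x_i-x_j|\le n^C\qquad(i\ne j;\ i,j\le n).\tag{5.1}$$
Monotonicity and the moment condition give $K(x)\le C\langle x\rangle^{-d-\delta}$. Hence we can fix $C_0\ge2$ such that, on (5.1), for $\alpha\notin[n^{-C_0},n^{C_0}]$,
$$f^i_{\theta,n-1}(x_i)\le f(x_i)/2\ \text{ for all } i,\qquad H_\theta^2\ge1.\tag{5.2}$$
The second assertion holds because $f_{\theta,n}$ is either uniformly small or has nearly all its mass on a set of vanishing volume. Call such $\theta$ *extreme*. Unless stated otherwise, $\theta$ is not extreme.

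*Probability bounds.* Write $X\prec Y$ if for every $b$ there is $C$ such that $\Pr(X>\ell^CY)\le\exp(-\ell^b)$ for large $n$, uniformly in $\theta$ and any other indices. Polynomially many such bounds hold simultaneously. The variables whose moments we take are bounded by $n^C(1+\max_i\log\langle x_i\rangle)$, so the exceptional events are negligible for moments of order up to any fixed power of $\ell$. By Fubini's theorem, bounds valid at each $x\in R$ may likewise be used under an integral, with error smaller than any power of $1/n$.

We need three standard facts, in which the $\xi_i$ are independent.

(P1) If $0\le\xi_i\le t$, then $\sum\xi_i\prec t+\sum E\xi_i$.

(P2) $\{\sum(\xi_i-E\xi_i)\}^2\prec\sum\xi_i^2+\sum E\xi_i^2$.

(P3) Let $Z$ and $Z_l$ be functions of the sample, bounded as above, with $Z_l$ not depending on $x_l$. If $\sum_l(Z-Z_l)^2\prec v$ for a nonrandom $v\ge n^{-C}$, then $(Z-EZ)^2\prec v$.

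(P1) is Bernstein's inequality. For (P2), take independent copies $\xi_i'$. Symmetry and Hoeffding's inequality give $\{\sum(\xi_i-\xi_i')\}^2\prec\sum(\xi_i-\xi_i')^2$. With probability at least $1/2$, both $\{\sum(\xi_i'-E\xi_i)\}^2$ and $\sum\xi_i'^2$ are at most $4\sum E\xi_i^2$, and (P2) follows.

(P3) is a moment form of the Efron–Stein inequality (cf. Boucheron et al., 2005). If $E_l$ denotes conditioning on $x_1,\dots,x_l$, the martingale differences of $Z$ are $(E_l-E_{l-1})(Z-Z_l)$. Apply the square function inequality and the bound $\|\sum E_la_l\|_q\le q\|\sum a_l\|_q$ for $a_l\ge0$ (see Burkholder, 1973). They give $\|Z-EZ\|_{2q}^2\le Cq^3\|\sum(Z-Z_l)^2\|_q$. Now take $q=\ell^b$ and use Markov's inequality.

*Neighbor distances.* For $0<q\le3/4$ let $r_q(y)$ be the radius for which $P(B(y,r_q(y)))=q$. By A1 it is unique and 1-Lipschitz in $y$, and
$$cq^{1/d}\le r_q(y)\le C\langle y\rangle,\qquad \log(r_{q'}/r_q)\le C(q'/q-1)\quad(q\le q'\le3/4).$$
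Put $r=r_{k/n}$ and $h(y)=\alpha r(y)$.

In a sample of size $n$ or $n-1$, let $D_j$ and $D_j^+$ be the distances from $x_j$ to its $k$th and $(k+1)$st neighbors. Given $x_j$, the probabilities of the two corresponding balls are consecutive uniform order statistics. Hence, also conditionally on $x_j$,
$$|\log\{D_j/r(x_j)\}|\prec k^{-1/2},\qquad \log(D_j^+/D_j)\prec1/k.\tag{5.3}$$
From now on, replace each $D(y,S)$ by the nearest point of the *window* $[e^{-\eta}r(y),e^\eta r(y)]$, where $\eta=k^{-1/3}$. By (5.3), almost surely for large $n$ this changes no $f_{\theta,n}$ and no $f^i_{\theta,n-1}$.

Write $j\to l$ if $x_l$ is among the $k$ nearest neighbors of $x_j$. For each $l$ there are at most $Ck$ such $j$, by the cone argument of Stone (1977). So the matrix $m_{lj}=1_{\{j=l\}}+k^{-1}1_{\{j\to l\}}$ has bounded row and column sums, and
$$\sum_l\Big(\sum_jm_{lj}a_j\Big)^2\le C\sum_ja_j^2.\tag{5.4}$$

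*A nonrandom majorant.* For a small $c>0$ put
$$a(x,y)=e^{-c\ell^2}h(y)^{-d}\Big\langle\frac{x-y}{h(y)}\Big\rangle^{-d-\delta/2},\qquad A(x,y)=K_{h(y)}(x-y)+a(x,y).$$
The term $a$ is *negligible*: its supremum and its integral in $x$ are smaller than any power of $1/n$. If $h/\alpha$ is in the window of $y$, then
$$K_h(x-y)=(1+o(1))A(x,y)+O(a(x,y)),\qquad \Big|\frac{\partial K_h(x-y)}{\partial\log h}\Big|\le C\ell^2A(x,y).\tag{5.5}$$
Indeed, the derivative of $\log K_h$ in $\log h$ is $O(\rho)$, which gives (5.5) where $\rho(|x-y|/h(y))\le\ell^2$. Elsewhere $K_h$ and its derivative are $O(h^{-d}\rho e^{-\rho})=O(a)$, because $e^{-\rho(t)}\le C(1+t)^{-d-\delta}$.

Let $K_j$ and $K_j^+$ be the kernels centered at $x_j$ with widths $\alpha D_j$ and $\alpha D_j^+$, and let $A_j=A(\cdot,x_j)$. Then, simultaneously at all points,
$$G_S-G_{S\setminus x_l}=K_l+\sum_{j\to l}(K_j-K_j^+),\qquad K_j+k|K_j-K_j^+|\prec A_j.\tag{5.6}$$

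PROOF OF THEOREM 1. Let $S=\{x_1,\dots,x_n\}$ and put
$$F=(n-1)f,\quad G=G_{S\setminus x_n},\quad \bar G=EG,\quad u_i=G_{S\setminus x_i}(x_i),$$
$$e(g)=\frac{g-F}{g+F},\qquad \psi(g)=\log\frac{F+g}{2F},\qquad \chi(g)=-\log\{1-e(g)^2\}.$$
Here $F$ is evaluated at the same point as $g$, and $F_i=F(x_i)$. Averaging the estimator with $f$, as in $\psi$, is a familiar device (see Birgé and Massart, 1993). We have
$$\log(F/g)=-2\psi(g)+\chi(g),\qquad 0\le\chi(g)\le Ce(g)^2\{1+|\log(g/F)|\},\tag{5.7}$$
and $|e(g)-e(g')|\le2|g-g'|/(F+g')$. Sums over the deleted index $i$ will be restricted to $x_i\in R$, which is harmless by (5.1). Define
$$U=\sum_i\psi(u_i),\qquad V=\sum_ie(u_i)^2,\qquad T=\int e(G)^2(F+G),$$
$$N=\min\{n,\ 1+n/(\alpha^dk)\},\qquad M=N+\int e(\bar G)^2(F+\bar G).$$
The two terms of $M$ measure variance and squared bias. The theorem rests on four lemmas, proved below.

LEMMA 1.1. *There is a nonrandom $s\ge f$ with $A(x,y)\le s(x)$ for all $x,y$, and $\int_R\min(s,F)\prec N$.*

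Define $\zeta\ge0$ by $\zeta^2=\min\{1,e(\bar G)^2+s/F\}$ on $R$ and $\zeta=1$ off $R$, and write $\zeta_i=\zeta(x_i)$. Where $\bar G>3F$ we have $\zeta^2\le4e(\bar G)^2$, and elsewhere $F+\bar G\le4F$. So Lemma 1.1, followed by (P1) and (5.5), gives
$$\int\zeta^2(F+\bar G)\prec M,\qquad \sum_i\zeta_i^2\prec M,\qquad \sum_j\int\zeta^2A_j\prec M.\tag{5.8}$$

LEMMA 1.2. *At each point of $R$, $(G-\bar G)^2\prec s(s+\bar G)$ and $|e(G)|\prec\zeta$. Moreover $V\prec M$, $ET\prec M$ and $(T-ET)^2\prec M$.*

LEMMA 1.3. $M\prec1+ET$.

LEMMA 1.4. $|U-EU|\prec M^{1/2}+k^{-1/2}M$.

Write $e=e(G)$. Since $\int(F+G)e=0$,
$$-\int F\psi(G)=\frac12\int(F+G)\{(1-e)\log(1-e)+e\}.$$
The expression in braces lies between $e^2/3$ and $e^2$. Since $|\psi(G)|\le1+(G/F)^{1/2}$, the set $R^c$ contributes $O(1)$ to the left side. Therefore
$$ET/6-C\le-EU\le ET+C.$$
By Lemmas 1.2–1.4 and $k\ge n^\varepsilon$,
$$|U-EU|+|T-ET|\le ET/\ell+\ell^C$$
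outside an event of probability $\exp(-\ell^2)$.

Next, $T/(n-1)$ lies between $H^2(f,f^n_{\theta,n-1})$ and twice this number. Also $\int|f_{\theta,n}-f^n_{\theta,n-1}|\prec1/n$ by (5.6). It follows that
$$M\prec1+nH_\theta^2\prec M,\tag{5.9}$$
and that, outside an event of probability $C\exp(-\ell^2)$,
$$cnH_\theta^2-\ell^C\le-U\le CnH_\theta^2+\ell^C,\qquad V\le\ell^C(1+nH_\theta^2).\tag{5.10}$$
By (5.5), changing $\log\alpha$ by a sufficiently small power of $n$ changes $U$, $V$ and $nH_\theta^2$ by at most 1. A union bound over $k$ and a grid in $\log\alpha$ now shows that, almost surely for large $n$, (5.10) holds for all nonextreme $\theta$.

Since $J_\theta\ge-2U$ by (5.7), the theorem holds for these $\theta$. For extreme $\theta$ it follows from (5.2). It remains to prove the lemmas.

PROOF OF LEMMA 1.1. We have $A(x,y)\le Ct^{-d}$, where $t=\max\{h(y),|x-y|\}$.

If $\alpha\le1$, then $r(x)\le r(y)+|x-y|\le2t/\alpha$. Take $s=f+C(\alpha r)^{-d}$.

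If $\alpha>1$, then A1(ii) gives $P(B(y,h(y)))\ge q:=\min(1/2,c\alpha^dk/n)$. Hence $r_q(x)\le2t$, and we take $s=f+Cr_q^{-d}$.

In both cases it suffices to note that, for $q\ge c/n$,
$$\int_Rr_q^{-d}=\frac1q\int\!\!\int_R\frac{1\{|x-y|\le r_q(x)\}}{r_q(x)^d}\,dx\,P(dy)\le\frac1q\sup_y\int_R\min(|x-y|^{-d},Cn)\,dx\le\frac{C\ell}q .$$

PROOF OF LEMMA 1.2. Let $G^l$ be $G$ recomputed without $x_l$. At a point of $R$, (5.4)–(5.6) and (P1) give
$$\sum_l(G-G^l)^2\prec\sum_jA_j^2\le s\sum_jA_j\prec s(s+\bar G).$$
The first claim follows from (P3). It implies $|e(G)-e(\bar G)|^2\prec\min(1,s/F)$, and so $|e(G)|\prec\zeta$. Conditioning on $x_i$ gives $|e(u_i)|\prec\zeta_i$. Now (5.8) yields $V\prec M$ and $ET\prec M$.

Since $|G-G^l|\prec s$, also $|e(G^l)|\prec\zeta$. The derivative in $g$ of $e(g)^2(F+g)$ is at most $3|e(g)|$ in absolute value, and $e$ is monotone. Hence replacing $G$ by $G^l$ changes $T$ by an amount
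$$\prec\sum_jm_{lj}\int\zeta A_j\prec\sum_jm_{lj}\Big(\int\zeta^2A_j\Big)^{1/2}.$$
Apply (5.4), (5.8) and (P3).

PROOF OF LEMMA 1.3. Jensen's inequality gives $M-N\le ET$, so we must bound $N$. Choose a ball $B(x_0,3b_0)$ on which $f\ge c$. For $y\in B(x_0,2b_0)$ we have $r(y)\le C(k/n)^{1/d}$.

Let $q$ be a large constant. We may suppose $N\ge\ell^{2qd}$. Put $t=\ell^qN^{-1/d}$, so that $t\le\ell^{-q}$ and $h(y)\le C\ell^{-q}t$ on $B(x_0,2b_0)$. Place at least $ct^{-d}$ disjoint balls of radius $t$ in $B(x_0,b_0)$. For one of them, let $\varphi$ be a $(2/t)$-Lipschitz function with values in $[0,1]$, vanishing off the ball and equal to 1 on the concentric ball of half the radius. Put
$$Z=\int\varphi G,\qquad Z_l=\int\varphi G^l,\qquad \mu=\int\varphi F .$$
Then $\mu\asymp nt^d\to\infty$.

For $y\in B(x_0,2b_0)$ and $h/\alpha$ in its window,
$$\Big|\int\varphi K_h(\cdot-y)-\varphi(y)\Big|+\Big|\frac{\partial}{\partial\log h}\int\varphi K_h(\cdot-y)\Big|\le C(h/t)^\delta .$$
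Here we used $|\varphi(y+hz)-\varphi(y)|\le(2h|z|/t)^\delta$ and $\int|z|^{1+\delta}|\nabla K|=(d+\delta)\int|z|^\delta K$. For other $y$, the left side is at most $C\ell^2t^d$ by (5.5).

Using (5.3) and (5.6), we can thus fix $q$ so that $|Z-Z_l-\varphi(x_l)|\le1/4$ outside an event of probability $\exp(-\ell^2)$. Hence $E(Z\mid x_l)-EZ_l$ is within $1/4$ of $\varphi(x_l)$, apart from an error negligible in mean square. Now $\varphi(x_l)=1$ with probability at least $ct^d$, and $\varphi(x_l)=0$ with probability at least $1/2$. Therefore
$$\operatorname{Var}Z\ge\sum_l\operatorname{Var}E(Z\mid x_l)\ge c\mu .$$

By the Cauchy–Schwarz inequality, the ball contributes at least $(Z-\mu)^2/(Z+\mu)$ to $T$. If $EZ\ge2\mu$, this has mean at least $\mu/3$ by Jensen's inequality. Otherwise $Z\le C\sum_j\int\varphi A_j\prec\mu$ by (P1), and the variance bound shows that the mean is at least $\ell^{-C}$. Summing over the balls gives $ET\ge\ell^{-C}N$.

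PROOF OF LEMMA 1.4. We first treat the sum in which widths are not recomputed, and then the correction. Put
$$\tilde u_i=\sum_{j\ne i}K_j(x_i),\qquad\tilde U=\sum_i\psi(\tilde u_i),\qquad\omega_{ij}=\frac{A_j(x_i)}{F_i+\tilde u_i}\quad(i\ne j),\qquad\omega_{ii}=0 .$$
Then
$$\sum_j\omega_{ij}\le C,\qquad\omega_{ij}\le C\zeta_i^2,\qquad\sum_i\omega_{ij}\prec1.\tag{5.11}$$
The first two bounds follow from (5.5) and $A_j\le s$. For the third, condition on $x_j$ and apply (P1) to $\min\{1,A_j(x_i)/F_i\}$.

Since $u_i-\tilde u_i=\sum_{j\to i}(K_j^+-K_j)(x_i)$,
$$\frac{|u_i-\tilde u_i|}{F_i+\tilde u_i}\prec\min(1/k,\zeta_i^2)\le k^{-1/2}\zeta_i.\tag{5.12}$$
In particular $|e(\tilde u_i)|\prec\zeta_i$. On the set $\Gamma=\{\zeta<1/2\}$ we have $\bar G\le3F$ and $s\le\zeta^2F$. So for $x_i\in\Gamma$, Lemma 1.2 gives $\tilde u_i\prec F_i$, and hence $A_j(x_i)/F_i\prec\omega_{ij}$.

PART (i). *Conservation of mass.* Let $\lambda_j=\sum_i\omega_{ij}\zeta_i^2+\int\zeta^2A_j$. By (5.8) and (5.11), $\sum_j\lambda_j\prec M$, and both $\sum_i\omega_{ij}\zeta_i$ and $\int\zeta A_j$ are $\prec\lambda_j^{1/2}$. We claim that, for $\Phi=K_j$ and for $\Phi=k(K_j-K_j^+)$,
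$$\Big|\sum_{i\ne j}\frac{\Phi(x_i)}{F_i+\tilde u_i}-\frac12\int\Phi\Big|\prec\lambda_j^{1/2}+\frac1n.\tag{5.13}$$

Since $|\Phi|\prec A_j$ and $\zeta\ge1/2$ off $\Gamma$, we may restrict both the sum and the integral to $\Gamma$. Replacing the denominator by $2F_i$ changes the $i$th term by $|\Phi(x_i)e(\tilde u_i)|/(2F_i)\prec\omega_{ij}\zeta_i$, which is also permitted.

Given $x_j$, the function $\Phi$ depends on the sample only through two widths. Round their logarithms to a grid of polynomial size, at a cost of at most $1/n$. At each grid point apply (P2) to $\xi_i=1_\Gamma(x_i)\Phi(x_i)/F_i$, $i\ne j$, whose sum has mean $\int_\Gamma\Phi$. At the grid point that occurs, $\sum\xi_i^2+\sum E\xi_i^2\prec\lambda_j+n^{-2}$, because $A_j/F\le\zeta^2$ on $\Gamma$. This proves (5.13).

PART (ii). *Concentration of $\tilde U$.* Let $\tilde u_i^l$ and $\tilde U^l$ be recomputed from $S\setminus x_l$, with $F$ unchanged. For $i\ne l$ put $z_{il}=(\tilde u_i-\tilde u_i^l)/(F_i+\tilde u_i)$. Then $|z_{il}|\prec\sum_jm_{lj}\omega_{ij}$, and
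$$\tilde U-\tilde U^l=1_R(x_l)\psi(\tilde u_l)-\sum_{i\ne l}\log(1-z_{il}).$$
Every logarithm here is $O(\ell)$. Thus the first term is $\prec\zeta_l$ in absolute value, and $|\log(1-z_{il})+z_{il}|\le C\ell z_{il}^2$. By (5.11), $\sum_iz_{il}^2\prec\sum_jm_{lj}\lambda_j^{1/2}$.

Now apply (5.13) to $\sum_{i\ne l}z_{il}$. The kernel $K_l$ has integral 1, and each $K_j-K_j^+$ has integral 0. The omitted terms with $i=l$ total $\prec\zeta_l^2$. Hence
$$\big|\tilde U-\tilde U^l-\tfrac12\big|\prec\zeta_l+\sum_jm_{lj}\lambda_j^{1/2}+\frac1n .$$
By (5.4) and (P3), $(\tilde U-E\tilde U)^2\prec M$.

PART (iii). *The correction.* Put
$$Y=\sum_{x_i\in\Gamma}\frac{u_i-\tilde u_i}{2F_i}=\sum_jy_j,\qquad y_j=\sum_{i:\,j\to i,\ x_i\in\Gamma}\frac{(K_j^+-K_j)(x_i)}{2F_i}.$$
By (5.12), the $i$th term of $U-\tilde U-Y$ is $\prec k^{-1/2}\zeta_i^2$ in absolute value. On $\Gamma$ this follows by expanding the logarithm, and off $\Gamma$ from $\zeta_i\ge1/2$. So $|U-\tilde U-Y|\prec k^{-1/2}M$, and it suffices to show $(Y-EY)^2\prec M$. For this we use the fact that $Y$ is a sum of local terms.

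For a dyadic cube $Q$ of side $2^m$, let $Y_Q$ be the sum of the $y_j$ with $x_j\in Q$ and $2^m\le r(x_j)<2^{m+1}$. Let $9Q$ be the concentric cube with nine times the side. Outside the exceptional event of (5.3), these $j$ satisfy $2^{m-1}\le D_j\le D_j^+\le2^{m+2}$. Hence $Y_Q$ is determined by the points in $9Q$. Cutting $Q$ into pieces of diameter less than $2^{m-1}$ shows that there are at most $Ck$ such $j$.

Fix $b$. Since $|y_j|\prec k^{-1}\sum_{i:\,j\to i}\omega_{ij}$, (5.11) gives a $C_1$ such that, with probability at least $1-\exp(-\ell^b)$,
$$|Y_Q|\le\ell^{C_1}\min\Big(1,\sum_{x_i\in9Q}\zeta_i^2\Big)\quad\text{for all }Q,\tag{5.14}$$
and only scales $|m|\le\ell^{C_1}$ occur.

Let $Y_Q'$ be $Y_Q$ computed from the points in $9Q$ alone. Set it to zero if there are fewer than $k+2$ of them or if its value violates (5.14). Replace the sample by a Poisson process of intensity $nf$. The cubes of each scale fall into $9^d$ classes within which the $9Q$ are disjoint. Within a class the $Y_Q'$ are independent and bounded by $\ell^{C_1}$, and
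$$\sum EY_Q'^2\le\ell^{2C_1}n\int\zeta^2f\prec M .$$
Apply Bernstein's inequality to each class with $|m|\le\ell^{C_1}$. It places $\sum Y_Q'$ within $\ell^CM^{1/2}$ of a constant, except with probability $\exp(-\ell^{b+2})$. Conditioning the process to have $n$ points multiplies this probability by at most $C\sqrt n$. Since $|Y|\le n^C$, for $b\ge2$ the constant may be replaced by $EY$. This proves the lemma, and Theorem 1.

PROOF OF THEOREM 2. For $\theta^*\in\Lambda_n$ and any $\theta\in\Theta_n$,
$$J_{\theta^*}\le J_\theta+\log(1/\pi).\tag{5.15}$$
Since $\int|f-g|\le2H(f,g)$, Theorem 1 reduces the problem to making $\limsup J_\theta/n$ arbitrarily small.

Take $k=\lfloor n/2\rfloor$ and fix $\alpha<1/4$. Put $r_*=r_{1/2}$, so that $r_*(y)\asymp\langle y\rangle$ and $r=(1+O(1/n))r_*$. Let
$$g_\alpha(x)=\int K_{\alpha r_*(y)}(x-y)f(y)\,dy .$$
Letting the inner radius tend to zero in A1(ii) gives $P(B(x,u))\ge cf(x)u^d$ for $u\le r_*(x)$, at every Lebesgue point $x$. Since $r_*$ is 1-Lipschitz, it follows that $g_\alpha\ge cf$ a.e., with $c$ independent of $\alpha$. Restricting the integral to $|y-x|\le t\alpha r_*(x)$ and then letting $t\to\infty$ shows that $\liminf_{\alpha\to0}g_\alpha\ge f$ a.e. Hence $\int f\log^+(f/g_\alpha)\to0$ as $\alpha\to0$.

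If $s(x_i)\le n^{-1/2}F_i$, then Lemma 1.2 and (5.5) give $u_i=(1+o(1))ng_\alpha(x_i)$, uniformly. Since $N$ is bounded, Lemma 1.1 and (P1) show that the number of other indices $i$ is $\prec n^{1/2}$. For each of these, keep only the kernel at the observation of largest norm other than $x_i$. This gives
$$\log(F_i/u_i)\le C\ell+\rho(C\tau_n/\alpha).$$
The right side is $n^{o(1)}$ under either hypothesis: A2 implies $\rho(t)\le C(1+t)^C$, while for a Student kernel $\rho(t)\le C\log(2+t)$ and $\tau_n\le n^C$. By the strong law, $\limsup J_\theta/n\le\int f\log^+(f/g_\alpha)$ a.s. Let $\alpha\to0$ along a sequence.

PROOF OF THEOREM 3. PART (i). On (5.1), $|\log(u_i/F_i)|\le C\ell$ for all nonextreme $\theta$. So (5.7) and (5.10) give $J_\theta\le\ell^C(1+nH_\theta^2)$. Apply (5.15) and Theorem 1. Comparison with an extreme $\theta$ is trivial by (5.2).

PART (ii). Let $\Theta_n'$ consist of the nonextreme $\theta$ with $\alpha^dk\le n\ell$. We use the following lemma.

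LEMMA 3.1. *For $\theta\in\Theta_n'$, $\;|J_\theta-nI_\theta|\prec M^{1/2}+k^{-1/2}M$, where the sum defining $J_\theta$ is restricted to $x_i\in R$.*

Both $J_\theta$ and $nI_\theta$ are $Cn$-Lipschitz in $\log\alpha$, and $H_\theta^2\le I_\theta$. So the lemma, (5.9) and a grid give, almost surely,
$$J_\theta=(1+o(1))nI_\theta+O(\ell^C)\quad\text{uniformly on }\Theta_n' .$$
Off $\Theta_n'$ we have $I_\theta\ge H_\theta^2\ge1$, either by (5.2) or because $f_{\theta,n}\le C/\ell$. By Theorem 2 and its proof, $\Lambda_n\subset\Theta_n'$ for large $n$ and $\sup_{\Lambda_n}I_\theta\to0$. Part (ii) now follows from (5.15).

PROOF OF LEMMA 3.1. For a Student kernel, $K_h(z)\asymp h^\nu\max(h,|z|)^{-d-\nu}$ and $k|K_j-K_j^+|\prec K_j$. Under A3 we have $h(y)\asymp h_0(\langle y\rangle)$, where
$$h_0(v)=\alpha\min\{(k/n)^{1/d}v^{1+\gamma/d},\,v\}.$$

We first show that, for $\langle x\rangle\le n^{1/\gamma}$ and $t=\max\{h(x),F(x)^{-1/d}\}$,
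$$F(x)\{h(x)/t\}^\nu\prec G(x).\tag{5.16}$$
Given $b$, take $C_1$ so large that the binomial counts below fail with probability at most $\exp(-\ell^b)$.

If $\ell^{C_1}t\le\langle x\rangle/2$, then $B(x,\ell^{C_1}t)$ contains at least $F(x)t^d$ observations. Each contributes at least $\ell^{-C}h(x)^\nu t^{-d-\nu}$ to $G(x)$.

Otherwise let $v$ be the largest number in $[1,\langle x\rangle]$ with $h_0(v)\le\ell\langle x\rangle$. It exists because $\alpha^dk\le n\ell$, and $h_0(v)\ge c\min\{h(x),\langle x\rangle\}$. The set $\{y:v\ell^{-C_1}\le\langle y\rangle\le2v\}$ contains at least $cnv^{-\gamma}\ge cF(x)\langle x\rangle^d$ observations. Each contributes at least $\ell^{-C}h_0(v)^\nu\langle x\rangle^{-d-\nu}$. Since $\langle x\rangle\le2\ell^{C_1}t$, (5.16) follows again.

For such $x$ we have $F(x)r(x)^d\ge c$. So if $F(x)|x-y|^d\ge1$, then
$$h(y)/|x-y|\le h(x)F(x)^{1/d}+\alpha\le Ch(x)F(x)^{1/d}.$$
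With (5.16), this gives $K_j(x)/G(x)\prec W(x,x_j)$, where
$$W(x,y)=\min\{1,\ 1/(F(x)|x-y|^d)\}\quad\text{for }\langle x\rangle\le n^{1/\gamma},$$
and $W=1$ for other $x$. Note that $\int F(x)W(x,y)\,dx\le C\ell$.

The same argument applies to $G_S$, and to $u_i$ given $x_i$. Also $|\log(u_i/\tilde u_i)|\prec1/k$. Put $w_{ij}=K_j(x_i)/\tilde u_i$ for $i\ne j$, and $w_{ii}=0$. Using (P1) we obtain
$$\int FK_j/G\prec1,\qquad\sum_iw_{ij}\prec1,\qquad\sum_jw_{ij}=1.\tag{5.17}$$

Next, the ratio of any two of the kernels is at most $(n\max_i\langle x_i\rangle)^C$ everywhere. Hence $|\log(G/G^l)|\prec1$, which implies
$$|\log(G/G^l)|\prec|G-G^l|/G\prec\sum_jm_{lj}K_j/G .$$
Likewise $|\log(\tilde u_i/\tilde u_i^l)|\prec\sum_jm_{lj}w_{ij}$.

The derivative of $\chi(g)$ in $\log g$ is $e(g)$, and $|e(\tilde u_i^l)|\prec\zeta_i$. So deleting $x_l$ changes $\sum_i\chi(\tilde u_i)$ by an amount
$$\prec\zeta_l+\sum_jm_{lj}\sum_iw_{ij}\zeta_i .$$
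By (5.4), (5.8), (5.17) and (P3), this sum deviates from its mean by $\prec M^{1/2}$.

Furthermore $|\log(u_i/\tilde u_i)|\prec k^{-1/2}\zeta_i$. This follows from (5.12) when $\tilde u_i\ge F_i/2$, and from $1\prec\zeta_i$ otherwise. Hence $\sum_i|\chi(u_i)-\chi(\tilde u_i)|\prec k^{-1/2}M$. With (5.7) and Lemma 1.4,
$$|J_\theta-EJ_\theta|\prec M^{1/2}+k^{-1/2}M .$$

Finally let $Z=\int F\log(F/G)$ and $Z_l=\int F\log(F/G^l)-1$. Then $Z-Z_l$ is the integral of the increment of $g-F\log g$ from $G^l$ to $G$. This function has derivative $e(g)(1+F/g)$, so
$$|Z-Z_l|\prec\sum_jm_{lj}\int\zeta K_j(1+F/G).$$
By (5.8) and (5.17), $\sum_l(Z-Z_l)^2\prec M$, and so $|Z-EZ|\prec M^{1/2}$.

The bound $|\log\{K_j(x)/f(x)\}|\le C\log(n\langle x\rangle\langle x_j\rangle)$ and $P(R^c)\le n^{-3}$ give $|EJ_\theta-EZ|\prec1$ and $I_\theta\prec1$. Also $\int F|\log(G_S/G)|\prec1$, by (5.17) for $G_S$. Thus $|nI_\theta-Z|\prec1$, which proves the lemma.

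PROOF OF THEOREM 4. PART (i). We use the following lemma.

LEMMA 4.1. $H^2(f,g_\alpha)\le C\alpha^{2\beta}$ *for small $\alpha$.*

Take $k=\lfloor n/2\rfloor$ and $\alpha=n^{-1/(2\beta+p)}$. By (5.3) and (5.5), $|\bar G/(n-1)-g_\alpha|\le\ell^Cn^{-1/2}g_\alpha$, apart from a negligible term. So the lemma gives $M\prec n\alpha^{2\beta}+\alpha^{-d}$.

Put $t_i=\min_{j\ne i}|x_i-x_j|/(\alpha\langle x_j\rangle)$. Keeping one kernel shows that $|\log(u_i/F_i)|\le C\ell+Ct_i^p$. By (5.7), (5.9) and (5.10), almost surely for large $n$,
$$J_\theta\le\ell^CM+C\sum_it_i^p .$$

Let $n_i=n\langle x_i\rangle^{-\gamma}$. If $n_i\ge\ell^3$, the ball about $x_i$ of radius $\langle x_i\rangle(\ell^2/n_i)^{1/d}$ contains another observation, except with probability $e^{-c\ell^2}$. For the other $i$, use $t_i\le C\tau_n/\alpha$. Almost surely for large $n$, the two largest norms lie between $(n/\ell^2)^{1/\gamma}$ and $(n\ell^2)^{1/\gamma}$, so $\tau_n\le\ell^C$. In both cases
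$$t_i\le\ell^C\alpha^{-1}(1+n_i)^{-1/d}.$$
By A3 and (P1), $\sum_i(1+n_i)^{-1}\prec1$. Since $p\ge d$, we conclude that $J_\theta\le\ell^C(n\alpha^{2\beta}+\alpha^{-p})$. Apply (5.15) and Theorem 1.

PART (ii). Let $h_1=n^{-1/(4+d+4d/\gamma)}$.

Suppose $h\ge h_1$. Fix a nonzero frequency $z$ at which the characteristic function of $f$ does not vanish. We have $1-\hat K(hz)\ge ch_1^2$, while the empirical characteristic function errs at $z$ by $o(h_1^2)$ a.s. So the $L_1$ error is at least $ch_1^2$, and $H^2\ge ch_1^4$.

Suppose $h\le h_1$. Let $v=C_1h_1^{-4/\gamma}$ and $q=P(|x_1|>v)\asymp v^{-\gamma}$. Almost surely for large $n$, at most $Cnq$ observations have norm above $v/2$. Remove the balls $B(x_j,th)$ from $\{|x|>v\}$. The estimator gives the remaining set mass at most
$$Cq\int_{|z|>t}K+C(h_1/v)^4 ,$$
which is at most $q/4$ for a large fixed $t$ and large $n$. The probability removed is at most
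$$Cnq(th_1)^dv^{-d-\gamma}=Cqt^dC_1^{-d-\gamma},$$
which is at most $q/2$ for large $C_1$. Hence $H^2\ge cq\ge ch_1^4$.

PROOF OF LEMMA 4.1. By the implicit function theorem $r_*$ is $C^1$, and it is $C^2$ if $\beta>1$. In the latter case we first show that its second derivatives are $O(1/\langle x\rangle)$.

Let $E'$ average over $y$ on the sphere $\partial B(x,r_*(x))$, with weight proportional to $f$, and put $z=(y-x)/r_*(x)$. The sphere has radius at least $c$ and meets a fixed ball of probability greater than $1/2$. So the surface integral of $f$ is at least $c$. The area of the sphere within $B(0,t)$ is at most $Ct^{d-1}$, so A3 gives $E'|y|\le C$.

Differentiate $P(B(x,r_*(x)))=1/2$ twice in a unit direction $w$. This gives
$$r_*'=-E'(w\cdot z),\qquad r_*''=-E'\big[\{\nabla\log f(y)\cdot(w+r_*'z)\}(w\cdot z+r_*')\big].$$
Now $|w\cdot z+r_*'|\le|y-E'y|/r_*\le C\langle y\rangle/r_*$, and $|\nabla\log f(y)|\le C/\langle y\rangle$. Thus $|r_*''|\le C/r_*$, as claimed.

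Write $g_\alpha=g_1+g_2$, where $g_1$ is the integral over $|y-x|\le c_0r_*(y)$. Take $c_0\le1/2$ so small that this condition implies $|y-x|\le\langle x\rangle/2$. Then
$$\int g_2=\int_{|z|>c_0/\alpha}K\le C\alpha^4 .$$
In $g_1$, substitute $z=(y-x)/(\alpha r_*(y))$. This is a bijection onto $|z|\le c_0/\alpha$, because $y\mapsto x+\alpha zr_*(y)$ is a contraction. It gives
$$g_1(x)=\int_{|z|\le c_0/\alpha}K(z)\,\frac{f(y)}{1-\alpha z\cdot\nabla r_*(y)}\,dz .$$

If $\beta\le1$, the fraction is $f(x)\{1+O(|\alpha z|^\beta)\}$. If $\beta>1$, then
$$y-x=\alpha zr_*(x)+O(|\alpha z|^2\langle x\rangle),\qquad\nabla r_*(y)=\nabla r_*(x)+O(|\alpha z|).$$
So the same expansion holds with an added term linear in $z$, which integrates to zero. In both cases $g_1=f\{1+O(\alpha^\beta)\}$, and
$$H^2(f,g_\alpha)\le2\int(\sqrt f-\sqrt{g_1})^2+2\int g_2\le C\alpha^{2\beta}.$$

PROOF OF REMARK 1. Let $g$ be the comparison function, with mode at 0, and let $\|y\|=|\Sigma^{-1/2}y|$. Suppose $r\le u$ and $P(B(x,u))\le3/4$. It suffices to show that the mean of $g$ on $\partial B(x,u)$ is at least $c$ times its mean on $B(x,r)$. A1(ii) then follows by integration in $u$.

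Suppose $0\notin B(x,u)$, and let $y_*$ minimize $\|\cdot\|$ on this ball. By convexity, $g$ is nondecreasing in the direction $-y_*$ throughout the ball. Integrating along chords gives $\int_{B(x,u)}g\le2u\int_{\partial B(x,u)}g$. So it remains to compare the means on the two balls. This is trivial if $r\ge c_1u$. If $r<c_1u$ and $c_1$ is small, then $g$ is at least $\sup_{B(x,r)}g$ on the ball of radius $c_1u$ about $x-ux/(2|x|)$, which lies in $B(x,u)$.

Suppose $0\in B(x,u)$. Choose a level ellipsoid of probability greater than $3/4$, with $g\ge c$ on a neighborhood of it. The sphere meets this ellipsoid, so its mean is at least $c(1+u)^{1-d}$, and $|x|\ge u-C$. The mean on $B(x,r)$ is at most $C(1+u)^{-d}$. This follows from integrability and boundedness if $r\ge u/4$, and from $g(y)\le C\langle y\rangle^{-d}$ if $r<u/4$.

Finally let $g$ be unimodal on the line. If the interval misses the mode, then $g$ is largest at one of its endpoints. Otherwise, fix a compact interval of probability greater than $3/4$ on which $g\ge c$. One endpoint of $B(x,u)$ lies between the mode and a point of this interval, so $g\ge c$ there. Since $g$ is bounded, the comparison holds in both cases.

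## REFERENCES

BERLINET, A., BIAU, G. and ROUVIÈRE, L. (2005). Optimal $L_1$ bandwidth selection for variable kernel density estimates. *Statist. Probab. Lett.* **74** 116–128.

BIRGÉ, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71** 271–291.

BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

BOUCHERON, S., BOUSQUET, O., LUGOSI, G. and MASSART, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

BREIMAN, L., MEISEL, W. and PURCELL, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics* **19** 135–144.

BRONIATOWSKI, M., DEHEUVELS, P. and DEVROYE, L. (1989). On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. *Ann. Statist.* **17** 1070–1086.

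BURKHOLDER, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

CHOW, Y.-S., GEMAN, S. and WU, L.-D. (1983). Consistent cross-validated density estimation. *Ann. Statist.* **11** 25–38.

DEVROYE, L. (1985). A note on the $L_1$ consistency of variable kernel estimates. *Ann. Statist.* **13** 1041–1049.

DEVROYE, L. and LUGOSI, G. (1996). A universally acceptable smoothing factor for kernel density estimates. *Ann. Statist.* **24** 2499–2512.

DEVROYE, L. and LUGOSI, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In: *High Dimensional Probability II.* Birkhäuser, Boston, 405–424.

DEVROYE, L. and WAGNER, T. J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory* **25** 202–207.

DUIN, R. P. W. (1976). On the choice of smoothing parameters for Parzen estimators of probability density functions. *IEEE Trans. Comput.* **C-25** 1175–1179.

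HABBEMA, J. D. F., HERMANS, J. and VAN DEN BROEK, K. (1974). A stepwise discriminant analysis program using density estimation. In: *Compstat 1974.* Physica, Vienna, 101–110.

HALL, P. (1987). On Kullback–Leibler loss and density estimation. *Ann. Statist.* **15** 1491–1519.

HALL, P. (1992). On global properties of variable bandwidth density estimators. *Ann. Statist.* **20** 762–778.

MARRON, J. S. (1985). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. *Ann. Statist.* **13** 1011–1023.

SCHUSTER, E. F. and GREGORY, G. G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In: *Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface.* Springer, New York, 295–298.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.

STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

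VAN DER LAAN, M. J., DUDOIT, S. and KELEŞ, S. (2004). Asymptotic optimality of likelihood-based cross-validation. *Stat. Appl. Genet. Mol. Biol.* **3**, Article 4.
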